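# Off-policy Learning in Factored MDPs from Fewer Trajectories than Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored MDP with $D$ state variables has order $D$ parameters, and learning its dynamics takes order $D$ samples. Does evaluating or improving a policy take as many? We show that it does not. Suppose the logged trajectories, of length $T$, cover every small group of variables with frequency $\mu$ and have concentrability $C$, where $1/D\le C\mu\le D$. Then $\tilde O(T^2\sqrt{CD/\mu}/\epsilon^2)$ trajectories suffice for both tasks. The structure is unknown, dependencies may be arbitrarily weak, and the reward is an arbitrary known function. For policy optimization, a lower bound matches this rate in $D$, $C$, $\mu$ and $\epsilon$ up to logarithms. If the structure is known, the minimax number of trajectories in high dimension drops to $\Theta((T/\epsilon^2+\log D)/\mu)$.

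## 1 Introduction

Reinforcement Learning (RL) is often applied where experiments are expensive and logs are all one has. A retailer, for example, may describe each customer by one variable per product. Before replacing its recommendation policy, it wants evidence from old sessions that the replacement is better. With a large catalogue, there can be far more variables than sessions.

Factored Markov Decision Processes (FMDPs) are the standard model for such problems: each variable evolves according to a few others, called its parents. Hallak et al. (2015) asked how to evaluate a policy off-line when the parents are unknown. Their G-SCOPE algorithm selects parents greedily, fits the transition tables and simulates the result. They identified *weak parents*, whose effect is too small to detect, as a central difficulty. Their bound is polynomial in the number of variables $D$.

Any analysis that passes through an accurate model pays at least linearly in $D$, since even the law of $D$ independent coins takes order $D$ samples to learn in total variation. With fewer samples, the fitted dynamics can be almost disjoint from the true ones. Undetected parents add a second problem, because their small effects can accumulate over many variables.

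We show that policies can nevertheless be evaluated and optimized from far fewer than $D$ trajectories. The key observation is that the joint effect of *all* errors in a fitted model can be reproduced by correcting a small random subset of its tables and exaggerating each correction. The result has negative entries, but it predicts the expectation of any given bounded function. Such corrections have short descriptions, so a good one can be selected with little data.

Our contributions are:

- an algorithm that evaluates and optimizes policies from $\tilde O(\sqrt D)$ trajectories, with unknown structure and no condition on the strength of parents;
- lower bounds showing that the square root is optimal for both tasks; and
- a tight $\Theta(\log D)$ rate for known structure, whose upper bound extends to unknown but strong parents.

Section 2 gives the setting and earlier work. Section 3 describes the algorithms, Section 4 states the guarantees, and Section 5 discusses their limits. All proofs are in Appendix B.

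## 2 Background

An MDP has a transition kernel $P$, a reward $R(x,a)\in[0,1]$, an initial distribution $\rho$ and a horizon $T$. We take $R$ and $\rho$ to be known and otherwise arbitrary. Policies are Markov and may depend on time. Put $r=R/T$. The value of a policy $\pi$ is
$$\nu^\pi=\mathbb E^\pi\sum_{t=0}^{T-1}r(X_t,a_t)\in[0,1].$$
We write $d_t^\pi$ for the law of $(X_t,a_t)$, and set $Pf(x,a)=\sum_yP(y|x,a)f(y)$ and $\rho f=\sum_x\rho(x)f(x)$.

### 2.1 Off-Policy Evaluation and Optimization

The data are $H$ independent trajectories $(X_0,a_0,\dots,X_T)$ of a behavior policy $\pi_b$, which need not be known. *Evaluation* asks for the value of a given policy to within $\epsilon$. *Optimization* asks for a policy whose value is within $\epsilon$ of the best.

### 2.2 Factored MDPs

The symbols $\Gamma$ and $A$ denote the domain of a variable and the action set, and also their sizes.

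**Definition 1.** An FMDP of in-degree $m$ has state space $\Gamma^D$ and kernel
$$P(y|x,a)=\prod_{i=1}^DP_i(y(i)\mid x,a),$$
where $P_i$ depends on $x$ only through $x(\Phi_i)$, for a parent set $\Phi_i$ of size at most $m$.

A *cell on* $\Psi\subseteq[D]$ is an event $\{X(\Psi)=v,\ \text{action }a\}$. We use the Hellinger distance, with $h^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. The *strength* of a parent $j\in\Phi_i$ is the largest value of $h^2(P_i(\cdot|x,a),P_i(\cdot|x',a))$ over actions $a$ and states $x,x'$ differing only at $j$.

Throughout, $A,\Gamma\ge2$, $D\ge2m$ and $\epsilon,\delta\in(0,1)$. Unspecified constants depend only on $m$, $\Gamma$ and $A$.

### 2.3 Previous Work

Bounds polynomial in $D$ go back to Kearns and Koller (1999) for known structure and to Strehl et al. (2007) for unknown structure. In the batch setting they were obtained by Hallak et al. (2015) and, for known structure, by Uehara and Sun (2022). These two papers measure coverage by density ratios on the parent sets, so their assumptions differ from ours. Rosenberg and Mansour (2021) asked, for regret, whether unknown structure makes learning harder.

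With a simulator and known structure, Lu et al. (2025) share samples between factors. In favorable cases this replaces the sum of the table sizes by the largest one, up to logarithmic factors; see also Lu (2026). These analyses control the error at all joint configurations, and the logarithm of their number is in general linear in $D$. Bounds logarithmic in the dimension are known when only a few features are relevant (Hao et al., 2021; Zhao et al., 2026). In our setting all variables may be relevant.

Value-based methods use concentrability together with a small function class that is closed under Bellman backups (Chen and Jiang, 2019). Without such closure the problem can be intractable (Foster et al., 2021). The value functions of an FMDP need not factor, and our main step is to construct suitable classes of sublinear logarithmic size.

We borrow several tools. The structure test follows Strehl et al. (2007). Our sparsification is a multiplicative analogue of Maurey's method (Pisier, 1981). The regression test is a variant of disagreement-based regression (Amortila et al., 2024). Value intervals and pessimistic policy iteration follow Jiang and Huang (2020) and Xie et al. (2021). Fresh samples at each step appear in Kearns and Singh (1999) and Kearns et al. (2002), and logged transitions are replayed without reuse by Fonteneau et al. (2010) and Mandel et al. (2016). The lower bounds use Assouad's method, the $\chi^2$ mixture method, and moment matching in the style of Wu and Yang (2019) and Zeng et al. (2024).

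## 3 Algorithm

Our main algorithm, PATCH, fits a rough model, builds candidate Bellman backups around it, and tests these on fresh data. Its inputs are the data, $m,\epsilon,\delta$, the coverage level $\mu$ of Section 4, and a number of rounds $J$.

**Step 1: a rough model.** Use the first $\lceil H/2\rceil$ trajectories, and set
$$L_0=\ln\frac{2^{\Gamma+2}AD(1+D\Gamma)^{2m}}{\delta},\qquad n_0=\Big\lfloor\frac{H\mu}4\Big\rfloor,\qquad N=n_0T,\qquad\tau=\frac{18L_0}N.$$
For $|\Psi|\le2m$, let $\hat P_{i,\Psi}(\cdot|x,a)$ be the empirical law of the next value of variable $i$ over the first $N$ visits to the cell $(x(\Psi),a)$.

Call a set $\Psi$ of size at most $m$ *consistent for $i$* if $h(\hat P_{i,\Psi},\hat P_{i,\Psi'})\le\frac23\sqrt\tau$ at every $(x,a)$, for every $\Psi'\supseteq\Psi$ of size at most $2m$. Let $\hat\Phi_i$ be a smallest consistent set, and put $\hat P_i=\hat P_{i,\hat\Phi_i}$. The *base table* is the probability vector
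$$B_i(y|x,a)\ \propto\ \Big(\sqrt{\hat P_i(y|x,a)}-2\sqrt\tau\Big)_+^2,$$
taken to be uniform if all these weights vanish.

**Step 2: patches.** Divide the remaining data into $J$ batches of $n=\lfloor H/2J\rfloor$ trajectories. Let $s$ be the least odd integer with $s\ge2\log_2(2n)$, and set
$$\alpha=\frac\epsilon{26T},\quad\sigma=256\Gamma\tau,\quad p=\min\Big\{1,\frac{16\sigma}{\alpha^2}\Big\},\quad k=\lfloor16pD\rfloor,\quad q=\Big\lceil\frac\Gamma\tau+\frac{D\Gamma}\alpha\Big\rceil.$$
A *patch* is a set $I$ of at most $k$ variables together with a transition table $W_i$ for each $i\in I$. Each $W_i$ has $m$ parents, and its entries are multiples of $1/q$. The patch defines the signed kernel
$$\tilde P=\prod_{i\notin I}B_i\ \prod_{i\in I}\Big(B_i+\frac{W_i-B_i}p\Big).$$
For $f:\Gamma^D\to[0,1]$, let $\mathcal G(f)$ consist of the pointwise medians of $s$ functions of the form $\tilde Pf$, clipped to $[0,1]$. Counting patches gives
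$$\ln|\mathcal G(f)|\le\Lambda:=sk\ln\big(1+D^{m+1}(q+1)^{A\Gamma^{m+1}}\big).$$

**Step 3: testing.** A *chain for $\pi$* starts from $V_T=0$. For $t=T-1,\dots,0$ it picks some $g_t\in\mathcal G(V_{t+1})$ and sets
$$Q_t=\min\{r+g_t,\ 1-t/T\},\qquad V_t(x)=\sum_a\pi_t(a|x)Q_t(x,a).$$
A *greedy chain* is built in the same way, with $\pi_t$ greedy for $Q_t$.

Let $\phi(z)=\operatorname{sign}(z)(|z|-2\alpha)_+$ and $\ell=T\Lambda+\ln(4JT/\delta)$. For a given batch, let $\hat L_t(g,g')$ be the average over its trajectories of
$$\phi\big((g-g')(X_t,a_t)\big)\cdot\Big(\frac{g+g'}2(X_t,a_t)-V_{t+1}(X_{t+1})\Big).$$
A chain is *admissible* if $\hat L_t(g_t,g')\le5\ell/n$ for every $t$ and every $g'\in\mathcal G(V_{t+1})$.

**Step 4: output.** There are three modes. If a required object does not exist, the output is arbitrary.

- **(a) Evaluation** ($J=1$). Return the interval $[\min\rho V_0-2T\alpha,\ \max\rho V_0+2T\alpha]$, where the extrema are over admissible chains for $\pi$.
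- **(b) Optimization** ($J=1$). Return the policy of any admissible greedy chain.
- **(c) Optimization under partial coverage** ($J=\lceil2T^2\ln A/\epsilon^2\rceil$). In round $j$, let
$$\pi^j_t(a|x)\propto\exp\Big(\sqrt{8\ln A/J}\ \sum_{j'<j}Q^{j'}_t(x,a)\Big).$$
Let $(Q^j,V^j)$ minimize $\rho V_0$ among the chains for $\pi^j$ that are admissible on batch $j$. Return the mixture that follows a uniformly chosen $\pi^j$ for the whole episode.

**Known or strong parents.** Here a simpler algorithm, SPLIT, needs much less data. It uses the given parents, or else those from Step 1. It cuts the first $N$ visits to each parent cell into $T$ consecutive blocks of size $n_0$. The empirical tables of block $t$ define a product kernel $\hat P_t$, which is used only at time $t$. SPLIT returns values $\hat\nu^\pi$ in this model, and the policy $\hat\pi$ obtained by backward induction with a fixed rule for ties.

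The splitting matters even though the true dynamics are stationary. Consider $D/2$ fair coins and their one-step-old copies. If each coin's table is fitted once from $N$ samples and then reused, a coin agrees with its copy with probability $\frac12+\frac1{2N}$ on average over the data. For $N\ll\sqrt D$, this shifts the number of agreements by many standard deviations.

## 4 Analysis

We use two notions of coverage, one for small groups of variables and one for whole states.

**Assumption 1. Local coverage.** Every cell on every set $\Psi$ of at most $2m$ variables satisfies
$$\frac1T\sum_{t=0}^{T-1}\Pr\big(X_t(\Psi)=v,\ a_t=a\mid\pi_b\big)\ge\mu.\tag{1}$$

The level $\mu$ need not shrink with $D$. For example, if $T\ge2$ and all table entries and action probabilities are at least $b$, then (1) holds with $\mu=b^{2m+1}/2$.

**Definition 2. Concentrability.** A policy $\pi$ is *$C$-covered* if $d_t^\pi\le C\,d_t^{\pi_b}$ for every $t$.

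**Theorem 1.** *Suppose Assumption 1 holds. Let $C\ge1$ and $L=\ln(2DHT/\delta)$. There is a constant $c$ such that, if*
$$H\ge c\left(\frac{T^2}{\epsilon^2}\sqrt{\frac{JCDL^3}\mu}+\frac{JCT^2L}{\epsilon^2}+\frac L\mu\right),\tag{2}$$
*then each mode of PATCH has the following guarantee with probability at least $1-\delta$.*

*(a) The interval contains $\nu^\pi$. If $\pi$ is $C$-covered, its length is at most $\epsilon$.*

*(b) If every policy is $C$-covered, the output is $\epsilon$-optimal.*

*(c) The value of the output is at least $\nu^\pi-\epsilon$ for every $C$-covered policy $\pi$.*

The algorithm does not need to know $C$. In particular, the interval in (a) is valid even when the target policy is not covered, so it can certify a new policy before deployment.

The proof has four parts. First, Step 1 learns each table to squared Hellinger error about $1/(H\mu)$, ignoring the horizon and logarithms. Second, we show that patches of size about $D/(H\mu\epsilon^2)$ then suffice to approximate any Bellman backup. Third, selecting among them costs about $C/\epsilon^2$ trajectories per patched variable. Finally, we propagate the errors through time. The resulting requirement is
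$$H\ \gtrsim\ \frac C{\epsilon^2}\cdot\frac D{H\mu\epsilon^2},$$
which explains the square root. The next theorem shows that it cannot be improved.

**Theorem 2.** *Let $m\ge3$ and $\Gamma=A=T=2$. There is $c>0$ such that the following hold for all large $D$ and all $\mu\le c$. Consider a learner that succeeds with probability $2/3$ on every instance in which Assumption 1 holds and every policy is $C$-covered.*

*(a) If $\epsilon\le c$, $C\ge4$ and $1/D\le C\mu\le D$, optimization requires $H\ge c\sqrt{CD/\mu}/\epsilon^2$, even when $\pi_b$ is known.*

*(b) If $\pi_b$ is unknown, $C=4\lceil\log_2D\rceil^2$ and $\epsilon=1/(300\lceil\log_2D\rceil)$, evaluation requires $H\ge c\sqrt D$.*

In the range of part (a), the first term of (2) dominates when $J=1$, so the two theorems match up to logarithms. At either end of that range the lower bound is linear in $D$. Thus neither notion of coverage gives a sublinear rate for optimization on its own.

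Without unknown weak parents, the dependence on $D$ is exponentially smaller.

**Theorem 3.** *Suppose the parents are known and (1) holds for the cells on $\Phi_1,\dots,\Phi_D$. There is a constant $c$ such that SPLIT has each of the following guarantees with probability at least $1-\delta$.*

*(a) For a fixed $\pi$, $|\hat\nu^\pi-\nu^\pi|\le\epsilon$ if $H\ge\frac c\mu\big(\frac{\ln(2/\delta)}{\epsilon^2}+\ln D\big)$.*

*(b) The policy $\hat\pi$ is $\epsilon$-optimal and $|\hat\nu^{\hat\pi}-\nu^{\hat\pi}|\le\epsilon$ if $H\ge\frac c\mu\big(\frac{T+\ln(2/\delta)}{\epsilon^2}+\ln D\big)$.*

*The same holds with unknown parents under Assumption 1, provided all parents have strength at least $\kappa$ and also $H\ge c\ln(2D/\delta)/(T\mu\kappa)$.*

**Theorem 4.** *Let $m\ge2$, $\Gamma=2$, $A=3$ and $T\ge4$. Let $D\ge T+3$ be large enough and $\epsilon,\mu$ small enough. In the known-parent setting of Theorem 3, success with probability $2/3$ requires $\Omega((\epsilon^{-2}+\ln D)/\mu)$ trajectories for evaluation and $\Omega((T\epsilon^{-2}+\ln D)/\mu)$ for optimization.*

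## 5 Discussion

For fixed coverage, horizon and accuracy, an accurate model requires order $D$ trajectories or more. A near-optimal policy requires $\tilde\Theta(\sqrt D)$ when the structure is unknown, and $O(\log D)$ when it is known. The weak parents singled out by Hallak et al. (2015) account for the gap between the last two rates.

These results are statistical. As written, PATCH takes exponential time. For evaluation, SPLIT runs in polynomial time for fixed $m$, by simulating its model with access to $\rho$, $R$ and $\pi$. For optimization it needs an FMDP planner.

Several questions remain open. We do not know whether the $\sqrt D$ rate is attainable in polynomial time. We have not shown that the factor $T^2$ in Theorem 1, or the further factor $T/\epsilon$ in mode (c), is necessary. The evaluation lower bound identifies only the exponent of $D$, and it uses an unknown behavior policy.

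## A List of Notations

| Notation | Meaning |
|---|---|
| $H,\ T,\ D,\ m$ | Number of trajectories, horizon, number of variables, in-degree |
| $\mu,\ C$ | Local coverage, concentrability |
| $\hat P_i,\ B_i$ | Rough table, base table |
| $\tau,\ \sigma$ | Bounds on their squared Hellinger and $\chi^2$ errors |
| $p,\ k$ | Sampling rate and maximal size of a patch |
| $\mathcal G(f),\ \Lambda$ | Candidates for $Pf$, bound on their logarithmic number |
| $\alpha$ | Accuracy per time step |
| $n_0,\ n,\ J$ | Block size, batch size, number of batches |

Symbols introduced in the constructions of B.6 and B.7 are local to those subsections.

## B Proofs of the Theorems & Supporting Lemmas

### B.1 The Error of the Rough Model

**Lemma 1.** *Suppose Assumption 1 holds and $H\ge16L_0/\mu$. With probability at least $1-\delta/2$, every cell on at most $2m$ variables is visited at least $N$ times in Step 1, and*
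$$h^2\big(\hat P_i(\cdot|x,a),P_i(\cdot|x,a)\big)\le\tau\le\frac{144L_0}{HT\mu}\qquad\text{for all }i,x,a.$$
*On this event, if every parent has strength greater than $4\tau$, then $\hat\Phi_i=\Phi_i$ for all $i$.*

*Proof.* The fractions of time that the trajectories spend in a cell are independent, lie in $[0,1]$, and have mean at least $\mu$. By Chernoff's bound, the cell gets fewer than $HT\mu/4$ visits with probability at most $e^{-H\mu/16}\le e^{-L_0}$. There are at most $A(1+D\Gamma)^{2m}$ cells, so the total failure probability is at most $\delta/4$. Also $n_0\ge H\mu/8$, which gives the bound on $\tau$.

Fix $i$ and $\Psi\supseteq\Phi_i$. The data can be generated by attaching to each cell on $\Psi$ an infinite i.i.d. list from the corresponding row of $P_i$, and reading its next entry at each visit. Once a cell has $N$ visits, its estimate is the empirical law of the first $N$ entries.

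For the empirical law $\hat p$ of $N$ samples from a law $p$ on $\Gamma$, Agrawal (2020, Theorem I.3) gives $\mathbb E\exp(\frac N2\mathrm{KL}(\hat p\|p))\le2^{\Gamma-1}$. Since $h^2\le\mathrm{KL}$, we have $h>\sqrt\tau/3$ with probability at most $2^\Gamma e^{-L_0}$. Hence, outside a further event of probability $\delta/4$, all estimates with $\Psi\supseteq\Phi_i$ are within $\sqrt\tau/3$ of the truth.

Then $\Phi_i$ is consistent. Consistency of $\hat\Phi_i$, applied with $\Psi'=\hat\Phi_i\cup\Phi_i$, gives $h(\hat P_i,P_i)\le\sqrt\tau$. By the triangle inequality, a parent outside $\hat\Phi_i$ has strength at most $4\tau$. If there is no such parent, minimality gives $\hat\Phi_i=\Phi_i$. ∎

### B.2 The Sparsification Lemma

The next lemma takes the place of the usual simulation lemma. Its bound does not depend on $D$.

**Lemma 2.** *Let $P_i,B_i$ be laws on $\Gamma$ with $\chi^2(B_i\|P_i)\le\sigma\le p\le1$, and let $P=\prod_iP_i$. Let $\xi_1,\dots,\xi_D$ be independent Bernoulli$(p)$ variables, and put*
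$$\tilde P=\prod_i\Big(B_i+\frac{\xi_i}p(P_i-B_i)\Big).$$
*Then $\mathbb E(\tilde Pf-Pf)^2\le\sigma/(4p)$ for every $f:\Gamma^D\to[0,1]$.*

*Proof.* Each $B_i$ vanishes off the support of $P_i$. On that support put $u_i=1-B_i/P_i$, and let $\zeta_i=\xi_i/p-1$. The $i$th factor of $\tilde P$ equals $P_i(1+\zeta_iu_i)$. Writing $\zeta_S$ and $u_S$ for products over $S\subseteq[D]$, we get
$$\tilde Pf-Pf=\sum_{S\ne\emptyset}\zeta_S\,\langle f,u_S\rangle,$$
with inner products in $L^2(P)$.

The $\zeta_i$ are independent and centered. So the $\zeta_S$ are orthogonal, with $\mathbb E\zeta_S^2\le p^{-|S|}$. The $u_i$ are independent and centered under $P$, with $\|u_i\|^2=\chi^2(B_i\|P_i)$. So the $u_S$ are orthogonal, with $\|u_S\|^2\le\sigma^{|S|}$. Dropping the terms with $u_S=0$ and applying Bessel's inequality,
$$\mathbb E(\tilde Pf-Pf)^2\le\sum_{S\neq\emptyset}\Big(\frac\sigma p\Big)^{|S|}\Big\langle f,\frac{u_S}{\|u_S\|}\Big\rangle^2\le\frac\sigma p\operatorname{Var}_P(f)\le\frac\sigma{4p}.\qquad∎$$

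**Lemma 3.** *On the event of Lemma 1, the following holds for every $f:\Gamma^D\to[0,1]$ and any two laws $d,d'$ on state-action pairs. There is $g^\circ\in\mathcal G(f)$ such that the set $\{|g^\circ-Pf|>\alpha\}$ has mass at most $1/n$ under both $d$ and $d'$.*

*Proof.* Round each $P_i$ to a table $P_i^\circ$ with the same parents, entries in $q^{-1}\mathbb Z$, and $\ell_1$ error at most $\Gamma/q$ in each row. Then $|P^\circ f-Pf|\le D\Gamma/(2q)\le\alpha/2$. Since $h^2$ is at most the $\ell_1$ distance, also $h(\hat P_i,P_i^\circ)\le2\sqrt\tau$.

If $p=1$, then $P^\circ$ is itself the kernel of a patch, and we are done. Assume $p<1$, so that $\sigma\le p<1$.

Fix $i,x,a$, and let $b=(\sqrt{\hat P_i}-2\sqrt\tau)_+^2$. In each entry, $0\le\sqrt{P_i^\circ}-\sqrt b\le4\sqrt\tau$, and therefore $(P_i^\circ-b)^2\le64\tau P_i^\circ$. Summing over entries,
$$\mathbb E_{P_i^\circ}(1-b/P_i^\circ)^2\le\sigma/4.$$
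By Cauchy–Schwarz, $Z=\sum_yb(y)\ge1/2$. Hence
$$\chi^2(B_i\|P_i^\circ)=Z^{-2}\operatorname{Var}_{P_i^\circ}(b/P_i^\circ)\le\sigma.$$

Draw a patch by including each $i$ independently with probability $p$, with $W_i=P_i^\circ$. If more than $k$ variables are included, use the empty patch instead. By Markov's inequality, this happens with probability at most $1/16$.

At a fixed $(x,a)$, Lemma 2 bounds the mean squared error relative to $P^\circ f$, before this replacement, by $\alpha^2/64$. Chebyshev's inequality then shows that $|\tilde Pf-Pf|(x,a)>\alpha$ with probability at most $1/8$.

The clipped median of $s$ independent draws fails at $(x,a)$ with probability at most $2^s8^{-s/2}\le1/(2n)$. So the expected $(d+d')$-mass of its failure set is at most $1/n$, and some outcome satisfies this bound. ∎

### B.3 The Error of Admissible Chains

**Lemma 4.** *Condition on an outcome of Step 1 satisfying Lemma 1. Fix a policy $\pi$ and a fresh batch, and suppose $n\ge C\ell/\alpha^2$. With probability at least $1-\delta/(4J)$:*

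1. *Some admissible chain for $\pi$ has $\mathbb E_{d_t^\pi}|g_t-PV_{t+1}|\le2\alpha$ for all $t$.*
2. *Every admissible chain for $\pi$ has $\mathbb E_d|g_t-PV_{t+1}|\le11\alpha$ for all $t$ and all laws $d\le Cd_t^{\pi_b}$.*

*With the same probability, an admissible greedy chain exists, and all admissible greedy chains satisfy the bound in item 2.*

*Proof.* Fix $t$ and a function $f$ that occurs as $V_{t+1}$ in some chain. Choose $g^\circ=g^\circ_{t,f}$ by Lemma 3 for the laws $d_t^{\pi_b}$ and $d_t^\pi$. For greedy chains, use $d_t^{\pi_b}$ twice. Let $E$ be the failure set of $g^\circ$.

For $g\in\mathcal G(f)$, put $\Delta=g-g^\circ$ and $v=\mathbb E_{d_t^{\pi_b}}\phi(\Delta)^2$. Given $(X_t,a_t)$, a summand of $\hat L_t(g,g^\circ)$ has mean
$$\phi(\Delta)\big(\Delta/2+g^\circ-Pf\big)\ \ge\ \phi(\Delta)^2/2-\mathbf 1_E.$$
The summands are independent, lie in $[-1,1]$, and have second moment at most $v$. By Bernstein's inequality, with probability at least $1-e^{-\ell}$,
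$$\hat L_t(g,g^\circ)\ge\frac v2-\frac1n-\sqrt{\frac{2v\ell}n}-\frac{4\ell}{3n}\ge\frac v4-\frac{5\ell}n.\tag{3}$$
There are at most $Te^{T\Lambda}$ triples $(t,f,g)$, and they do not depend on the batch. So (3) holds for all of them with probability at least $1-\delta/(4J)$.

The statistic $\hat L_t$ is antisymmetric, so (3) gives $\hat L_t(g^\circ,g)\le5\ell/n$ for all $g$. The chain that always picks $g_t=g^\circ_{t,V_{t+1}}$ is therefore admissible. For a fixed $\pi$, its error under $d_t^\pi$ is at most $\alpha+1/n\le2\alpha$.

If $g$ is used by an admissible chain, then (3) forces $v\le40\ell/n$. Pointwise, $|g-Pf|\le3\alpha+|\phi(\Delta)|+\mathbf 1_E$. For $d\le Cd_t^{\pi_b}$, Cauchy–Schwarz gives
$$\mathbb E_d|g-Pf|\le3\alpha+\sqrt{40C\ell/n}+\sqrt{C/n}\le11\alpha.\qquad∎$$

### B.4 Proof of Theorem 1

Under (2), the quantities $L_0$, $s$, $\ln q$ and $\ln J$ are all $O(L)$. Moreover,
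$$k\le\frac{256\sigma D}{\alpha^2}=O\Big(\frac{DTL}{H\mu\epsilon^2}\Big),\qquad\text{so}\qquad\ell=O\Big(\frac{DT^2L^3}{H\mu\epsilon^2}+L\Big).$$
For large $c$, condition (2) thus implies both $H\ge16L_0/\mu$ and $n\ge C\ell/\alpha^2$. Apply Lemma 1, and then Lemma 4 to each batch conditionally on the earlier data. All their conclusions hold with probability at least $1-\delta$.

For a chain, put $e_t=Q_t-r-PV_{t+1}$. Since $r+PV_{t+1}\le1-t/T$, we have $|e_t|\le|g_t-PV_{t+1}|$. For any policy $\pi$, telescoping gives
$$\nu^\pi-\rho V_0=\sum_t\mathbb E_{d_t^\pi}\big[Q_t(x,a)-V_t(x)-e_t(x,a)\big].\tag{4}$$
When $\pi$ is the chain's own policy, $Q_t-V_t$ has mean zero.

**(a)** By (4) and item 1 of Lemma 4, some admissible chain has $|\rho V_0-\nu^\pi|\le2T\alpha$. So the interval contains $\nu^\pi$. If $\pi$ is $C$-covered, item 2 gives $|\rho V_0-\nu^\pi|\le11T\alpha$ for every admissible chain. The length is then at most $26T\alpha=\epsilon$.

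**(b)** A greedy chain has $Q_t\le V_t$. By (4), $\nu^\pi\le\rho V_0+11T\alpha$ for every $\pi$. The chain's own policy is also $C$-covered, so its value is at least $\rho V_0-11T\alpha$.

**(c)** Minimality and item 1 give $\rho V_0^j\le\nu^{\pi^j}+2T\alpha$. For a $C$-covered $\pi$, identity (4) now yields
$$\nu^\pi-\nu^{\pi^j}\le13T\alpha+\sum_t\mathbb E_{x\sim d_t^\pi}\sum_a\big(\pi_t-\pi_t^j\big)(a|x)\,Q_t^j(x,a).$$
For any $J$ gain vectors in $[0,1]^A$, exponential weights with our step size has regret at most $\sqrt{J\ln A/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Apply this at each $(t,x)$ and average over $j$. The average gap is at most $13T\alpha+T\sqrt{\ln A/(2J)}\le\epsilon$. ∎

### B.5 Proof of Theorem 3

Generate the data from independent lists as in Lemma 1, with one list for each variable and each of its parent cells. Define $\hat P_t$ from entries $tn_0+1,\dots,(t+1)n_0$ of these lists. The kernels $\hat P_0,\dots,\hat P_{T-1}$ are then independent.

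With probability at least $1-\delta/2$, these are exactly the kernels computed by SPLIT. For known parents this follows from the counting step of Lemma 1. For strong parents it follows from the last assertion of that lemma.

**Lemma 5.** *Let $\pi$ be a random policy such that each $\pi_t$ is a function of $\hat P_t,\dots,\hat P_{T-1}$. For $|\eta|\le1$,*
$$\mathbb E\exp\big(n_0\eta(\hat\nu^\pi-\nu^\pi)\big)\le(eA)^{T+1}e^{n_0\eta^2/8}.$$
*If $\pi$ does not depend on the data, the factor $(eA)^{T+1}$ can be dropped.*

*Proof.* Fix $f,x,a$. The number $\hat P_tf(x,a)$ averages $f$ over all ways of taking one entry from each of $D$ independent blocks. Equivalently, it averages, over all cyclic shifts of the blocks, the mean of $f$ on $n_0$ aligned tuples. For a fixed choice of shifts, these tuples are i.i.d. from $P(\cdot|x,a)$. As in Hoeffding (1963), Jensen's inequality gives
$$\mathbb E\exp\big(n_0\hat P_tf(x,a)\big)\le\big(Pe^f(x,a)\big)^{n_0}.\tag{5}$$

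Let $\hat V_t$ be the value function of $\pi$ in the empirical model. Let $U_t(x)$ be the expectation of $\exp(\eta\sum_{t'\ge t}r(X_{t'},a_{t'}))$ when $\pi$ is run from $X_t=x$ in the true model. Both functions depend only on $\hat P_t,\dots,\hat P_{T-1}$. Put $Z_t=e^{\eta\hat V_t}/U_t$, so that $Z_T=1$. By convexity,
$$Z_t(x)\le\sum_aw_aY_a,\qquad Y_a=\frac{\exp(\eta\hat P_t\hat V_{t+1}(x,a))}{PU_{t+1}(x,a)},$$
where $w$ is the probability vector with $w_a\propto\pi_t(a|x)e^{\eta r(x,a)}PU_{t+1}(x,a)$. By (5) and Jensen's inequality,
$$\mathbb E\big[Y_a^{n_0}\mid\hat P_{t+1},\dots,\hat P_{T-1}\big]\le\Big(\frac{P[U_{t+1}Z_{t+1}]}{PU_{t+1}}\Big)^{n_0}\le\frac{P[U_{t+1}Z_{t+1}^{n_0}]}{PU_{t+1}},$$
with the right sides evaluated at $(x,a)$.

If $\pi$ is fixed, then $U$ and $w$ are deterministic, and induction gives $\mathbb EZ_t(x)^{n_0}\le1$. In general, use $Z_t(x)^{n_0}\le\sum_aY_a^{n_0}$ and $\max U_{t+1}/\min U_{t+1}\le e$. Induction then gives $\mathbb EZ_t(x)^{n_0}\le(eA)^{T-t}$.

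The same convexity steps at the initial distribution show that
$$\Big(\frac{e^{\eta\hat\nu^\pi}}{\rho U_0}\Big)^{n_0}\le\frac{\rho[U_0Z_0^{n_0}]}{\rho U_0}.$$
The right side has mean at most $1$ for fixed $\pi$, and at most $(eA)^{T+1}$ in general. Finally, Hoeffding's lemma gives $\rho U_0\le e^{\eta\nu^\pi+\eta^2/8}$. ∎

Let $\lambda=\ln(8/\delta)$ for a fixed policy, and $\lambda=(T+1)\ln(eA)+\ln(8/\delta)$ for $\hat\pi$. Backward induction makes $\hat\pi$ satisfy the hypothesis of Lemma 5. Taking $\eta=\pm\sqrt{\lambda/n_0}$ and applying Markov's inequality,
$$|\hat\nu^\pi-\nu^\pi|\le2\sqrt{\lambda/n_0}$$
with probability at least $1-\delta/4$. For large $c$, the conditions on $H$ ensure $|\eta|\le1$ and make this bound at most $\epsilon/2$. This proves (a).

For (b), apply the bound to $\hat\pi$ and to a fixed optimal policy $\pi^*$, and use $\hat\nu^{\hat\pi}\ge\hat\nu^{\pi^*}$. ∎

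### B.6 Proof of Theorem 2

**Construction.** Let $D'=\lfloor D/3\rfloor$, $1\le K\le D'$, $u=\lfloor D'/K\rfloor$, $p_0=1/(4u)$ and $\gamma\le1/2$. The state contains $D'$ *context* bits, $K$ *gates* $G_1,\dots,G_K$, and $u$ *alarms* for each gate. Any other variables are padding.

Every transition sets all variables except the alarms to zero. Each gate has a sign $\theta_k\in\{\pm1\}$, and each alarm has its own hidden pair $S$ of context bits. An alarm of gate $k$ is next equal to one with probability
$$G_k\,p_0\big(1+a\gamma\theta_k\chi_S(x)\big),\qquad\chi_S(x)=(-1)^{\sum_{j\in S}x(j)},\quad a\in\{0,1\}.$$
The in-degree is three. The reward is the indicator that some alarm equals one.

Let $x_k$ be the state whose only nonzero bit is $G_k$. With probability $\beta=4^{m+1}\mu\le1/2$, the initial state is a *probe*, drawn uniformly from the states of even weight. Otherwise it is a uniformly chosen $x_k$. The behavior policy plays $1$ with probability $b_k\in[2/C,1/2]$ at $x_k$, and is uniform elsewhere.

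Any $D-1$ bits of a probe are uniform, so Assumption 1 holds. The action likelihood ratios are at most $C/2$ at time 0 and at most $2$ at time 1, so every policy is $C$-covered. The second transition is deterministic and carries no information.

We use two elementary bounds. First, $1-(1-z)^u$ has derivative at least $u/2$ on $[0,2p_0]$. So at $x_k$, playing $1$ instead of $0$ changes the next expected reward by at least $\gamma/8$, in the direction of $\theta_k$. Second, for $p_0\le1/4$ and $\gamma\le1/2$,
$$\mathrm{KL}\big(\mathrm{Ber}(p_0(1\pm\gamma))\,\big\|\,\mathrm{Ber}(p_0(1\mp\gamma))\big)\le16p_0\gamma^2.\tag{6}$$

**Lemma 6.** *Fix $\theta$ and $b$, and draw the hidden pairs independently and uniformly. Let $\mathbb Q_{\theta,b}$ be the law of the data when $\gamma$ is replaced by $0$ in transitions from probes. If $H\beta\gamma^2\le u$ and $D$ is large, the actual law, averaged over the pairs, is within total variation $0.01$ of $\mathbb Q_{\theta,b}$.*

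*Proof.* Transitions from $x_k$ have $\chi_S=1$ and do not depend on the pairs. Condition on all initial states and actions $(X^j,a^j)$. Different alarms then have independent records under both laws.

For an alarm of gate $k$, let $I_j$ indicate that trajectory $j$ is a probe with $G_k=a^j=1$. Put $\lambda=p_0\gamma^2/(1-p_0)\le\gamma^2/(3u)$. The $\chi^2$ divergence between the two laws of this alarm's record is
$$\mathbb E_{S,S'}\prod_{j=1}^H\big(1+\lambda I_j\chi_S(X^j)\chi_{S'}(X^j)\big)-1,$$
where $S,S'$ are independent uniform pairs.

Now average over the $(X^j,a^j)$. Each factor has mean $1$ if $S\ne S'$, and mean $1+\lambda\beta/4$ otherwise. The averaged divergence is thus at most $(e^{1/12}-1)/\binom{D'}2$. Summing over at most $D'$ alarms bounds the KL divergence by $2/(D'-1)$. Pinsker's inequality finishes the proof. ∎

**Part (a).** Take $b_k=2/C$, $\gamma=320\epsilon$, uniform $\theta$, and $K=\min\{D',\lceil\sqrt{D/(C\mu)}\rceil\}$. If $H<c\sqrt{CD/\mu}/\epsilon^2$ with $c$ small, then
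$$H\beta\gamma^2\le u\qquad\text{and}\qquad H\le\frac{CK}{400\gamma^2}.$$
By (6), flipping one sign changes $\mathbb Q_{\theta,b}$ by at most
$$H\cdot\frac2{CK}\cdot16up_0\gamma^2\le\frac1{50}$$
in KL divergence, and hence by at most $0.1$ in total variation.

Let $w$ be the probability that the output policy plays the worse action at $x_k$, averaged over $k$. Under the laws $\mathbb Q_{\theta,b}$ we have $\mathbb Ew\ge0.45$. By Lemma 6, $\mathbb Ew\ge0.44$ under the actual laws.

The output loses at least $\frac12(1-\beta)\frac\gamma8w\ge10\epsilon w$ in value. A learner that is $\epsilon$-optimal with probability $2/3$ therefore has $\mathbb Ew\le0.1+1/3<0.44$, a contradiction.

**Part (b).** Take $\gamma=1/2$, $K=\lfloor\sqrt{D'}\rfloor$ and $M=\lceil\log_2D\rceil$. Suppose $H\le K/4$, so that Lemma 6 applies. The target policy plays $1$ at the states $x_k$ and $0$ elsewhere. Its value is $\nu_0+\omega\bar\theta$, where $\bar\theta$ is the average sign and $\omega\ge1/64$. Neither $\nu_0$ nor $\omega$ depends on the unknowns.

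For $j\in[M]$, define the Lagrange weights
$$w_j=\prod_{i\in[M]\setminus\{j\}}\frac{i^2}{i^2-j^2},\qquad\text{so that}\qquad|w_j|=\frac{2(M!)^2}{(M-j)!\,(M+j)!}\le2.$$
They satisfy $\sum_jw_jF(j^2)=F(0)$ for every polynomial $F$ of degree less than $M$. Let $W=\sum_j|w_j|\le2M$.

Define two priors, indexed by $\pm$. Independently for each $k$, draw $j$ with probability $|w_j|/W$, and set
$$b_k=z_j:=\frac{j^2}{2M^2},\qquad\theta_k=\pm\operatorname{sign}(w_j).$$
Then $b_k\in[2/C,1/2]$ and $\mathbb E\theta_k=\pm1/W$. By Chebyshev's inequality, $\pm(\nu^\pi-\nu_0)\ge1/(256M)>\epsilon$ with probability $1-o(1)$. A successful evaluator would therefore tell the priors apart with both error probabilities at most $1/3+o(1)$.

Work under $\mathbb Q_{\theta,b}$ and condition on the initial states. Consider a record at $x_k$ with $N_1$ plays of $1$ and $N_0$ plays of $0$, where $N_0+N_1<M$. Let $F_\pm$ be the likelihood of its alarms when $\theta_k=\pm1$. The probabilities of this record under the two priors differ by
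$$\frac{F_+-F_-}W\sum_jw_j\,z_j^{N_1}(1-z_j)^{N_0}.$$
If $N_1=0$, then $F_+=F_-$. If $N_1>0$, the sum vanishes by the interpolation identity.

So the two laws agree unless some $x_k$ is visited at least $M$ times. That has probability at most $K(H/K)^M\le1/D$. By Lemma 6, the actual laws under the two priors are within total variation $0.02+1/D$, a contradiction. ∎

### B.7 Proof of Theorem 4

The actions are $0$, $1$ and a reset action $\bot$. The state consists of a *core*, three *guard* bits, and constant padding. Primes denote next values.

The guard starts uniform among the strings of odd parity. Actions $0$ and $1$ leave it unchanged, while $\bot$ sets $G_j'=G_j\oplus G_{j+1}$ cyclically. This maps each parity class bijectively onto the even class, so any two guard bits are always uniform. The reward is zero whenever the guard is even. Hence a reset ends all future reward.

The behavior policy plays $\bot$ at even times. At odd times it plays $0$ and $1$ with probability $\beta/2$ each, and $\bot$ otherwise, where $\beta\le2/3$. At least a third of all times are odd.

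**The terms in $\epsilon$.** Let $1\le M\le T/4$, $\theta\in\{0,1\}^M$, $p_0=1/(4MT)$, $\gamma=640\epsilon$ and $\beta=24\mu$. The core has bits $O_j,I_j,E_j,Z_j$ for $j\le M$, all initially zero. A reset redraws them uniformly. Under $a\in\{0,1\}$:

- $O_1'=1$, and $O_j'=O_{j-1}$ for $j>1$;
- $I_j'=a$ if $O_j=0$, and $I_j'=I_j$ otherwise;
- $E_j'=0$ if $O_M=0$; otherwise $E_j'$ is Bernoulli, with mean $p_0(1+\gamma)$ if $I_j=\theta_j$ and $p_0(1-\gamma)$ if not;
- $Z_j'=\max(Z_j,E_j)$.

While the guard is odd, the reward is $\max_jZ_j$. The in-degree is two, and every parent cell has frequency at least $\beta/24=\mu$.

Without resets, $I$ records the first $M$ actions. These are chosen before the episode reveals anything about $\theta$. If they lead to Bernoulli means $z_1,\dots,z_M$, the value is
$$\frac1T\sum_{t=0}^{T-1}\Big(1-\prod_j(1-z_j)^{(t-M-1)_+}\Big).$$
Since $z_j\le2p_0$ and $M+1\le T/2$, each partial derivative is at least $T/32$. Each mismatch between $I$ and $\theta$ therefore costs at least $\gamma/(64M)=10\epsilon/M$. Resets only remove reward. So an $\epsilon$-optimal policy yields a guess of $\theta$ with expected fraction of mismatches at most $0.1$; after a reset, complete the guess with zeros.

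The data contain at most $HT\beta/2$ non-reset actions in expectation. By (6), flipping one bit of $\theta$ changes their law by at most $2H\beta\gamma^2/M$ in KL divergence. If $H\le M/(100\beta\gamma^2)$, the total variation is at most $0.1$. For uniform $\theta$, any guess then has expected fraction of mismatches at least $0.45>0.1+1/3$, a contradiction.

Taking $M=\lfloor T/4\rfloor$ gives $\Omega(T/(\mu\epsilon^2))$ for optimization. For $M=1$, the value of always playing $0$ changes by at least $10\epsilon$ with $\theta$. This gives $\Omega(1/(\mu\epsilon^2))$ for evaluation.

**The term in $\ln D$.** Let $\beta=2/3$, $M=\lfloor(D-5)/3\rfloor$, and $\theta$ uniform in $\{0,1\}^M$. The core has bits $O,I$, and $W_j,F_j,Y_j$ for $j\le M$. Initially $O=I=Y_j=0$ and $F_j=1$, and the $W_j$ are independent Bernoulli$(9\mu)$. The $W_j$ never change. A reset sets $F_j'=W_j$ and redraws $O,I,Y$ uniformly. Under $a\in\{0,1\}$:

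- $O'=F_j'=1$;
- $I'=a$ if $O=0$, and $I'=I$ otherwise;
- $Y_j'=\theta_j$ if $F_j=1$, and $Y_j'$ is a fair coin otherwise.

While the guard is odd, the reward is $O\cdot\mathbf 1\{I=\bigoplus_jY_j\}$. For $9\mu\le1/4$, every parent cell has frequency at least $\mu$.

A policy that never resets earns $1-1/T$ if its first action is $\bigoplus_j\theta_j$, and zero otherwise. Both tasks therefore require this parity.

The data depend on $\theta_j$ only if $W_j=1$ in some trajectory. If $H\le\ln M/(36\mu)$, each index stays hidden independently with probability $(1-9\mu)^H\ge M^{-1/2}$. With probability at least $1-e^{-\sqrt M}$, some index is hidden, and the parity is then uniform given the data. For large $D$, success with probability $2/3$ is impossible.

Taking the larger of the bounds from the two constructions proves the theorem. ∎
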